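# A Short Proof and a Correction of the Locality Theorem for Quantile Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this note, we revisit the main theorem behind quantile propagation (QP), the Wasserstein analogue of expectation propagation due to Zhang, Walder, Bonilla, Rizoiu and Xie. It asserts that the Gaussian nearest to a tilted distribution in the $L^2$ Wasserstein distance keeps the conditional distribution of the cavity. **As printed, the theorem is false**, so we prove corrected statements in its place. We show that: (1) the original argument minimizes the nested Wasserstein distance, for which the full conclusion follows in a few lines from one scalar inequality; (2) for the ordinary Wasserstein distance, the conclusion holds exactly when the tilted distribution is already Gaussian or the updated variable is independent of the others under the cavity; (3) the conclusion always holds if the Euclidean norm is replaced by the Mahalanobis norm of the current approximate posterior. The QP algorithm itself needs no change.

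## 1 Introduction

**Quantile Propagation.** Expectation propagation (EP) approximates a Gaussian process (GP) posterior one likelihood factor at a time. At site $i$, it multiplies a Gaussian cavity distribution $q^{\setminus i}(\boldsymbol f)$ by $p(y_i|f_i)$ and projects the resulting tilted distribution $\widetilde q$ onto the Gaussians in Kullback–Leibler (KL) divergence. QP (Zhang et al., 2019, 2020) projects in the $L^2$ Wasserstein distance $\mathrm W_2$ instead.

**The Locality Theorem.** QP only ever projects the univariate marginal $\widetilde q_i$ of $f_i$. Its authors justify this by their Theorem 3, which we restate.

> **Locality claim.** The Gaussian $\mathcal N$ that minimizes $\mathrm W_2(\widetilde q,\mathcal N)$ satisfies $\mathcal N(\boldsymbol f_{\setminus i}|f_i)=q^{\setminus i}(\boldsymbol f_{\setminus i}|f_i)$.

Their argument first splits $\mathrm W_2^2$ into a marginal and a conditional part. It then optimizes five blocks of Gaussian parameters in succession. The splitting is only an inequality, and it replaces $\mathrm W_2$ by the larger nested distance.

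**Contributions.** We shorten the valid part of that argument and determine exactly when the printed claim is true.

First, in Sec. 5.2, we prove locality for the nested distance, for every likelihood with finite objective. The proof also gives uniqueness, the optimal marginal and the minimum value. The objective is a sum of terms that are all minimized by the same Gaussian, so no derivatives or elimination of parameters are needed. The one scalar inequality used is proved in Sec. 4.

Second, in Sec. 5.3, we give a necessary and sufficient condition for locality under the ordinary Wasserstein distance with any quadratic ground cost. It shows that the printed claim fails at every update of probit GP classification with a squared exponential kernel (Sec. 5.4).

Finally, in Sec. 6, we show that each QP update is an exact multivariate Wasserstein projection for a Mahalanobis norm.

## 2 Related Work

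**Locality** of EP (Opper and Winther, 2000; Minka, 2001) follows from the chain rule for the KL divergence (Seeger, 2005). The Wasserstein counterpart is called the economic parameterization by Zhang et al. (2019) and is retained in Zhang et al. (2020). Our pointers to sections and appendices refer to the 2019 version. We know of no other proof and no earlier correction. From the original argument we keep the affine form of Gaussian conditionals and the separation of their means from their covariances.

The **nested distance**, also called the adapted or bicausal Wasserstein distance, was studied by Rüschendorf (1985), Pflug and Pichler (2012) and Backhoff Veraguas et al. (2017). It is well known to differ from $\mathrm W_2$. Gunasingam and Wong (2024) compute it between two Gaussians.

The **Wasserstein-nearest Gaussian** is classical in one dimension (del Barrio et al., 1999), and we claim no novelty for Lemma 1. Wang and Wei (2026) study the multivariate problem, with closed forms in separable cases and a numerical method in general.

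The closest work on **transport that preserves conditionals** is by Baptista et al. (2026). They study maps that move a Gaussian along a few regression directions, as our coupling (3) does. They point out that optimal maps generally lack this structure, but have it for the Cameron–Martin (Mahalanobis) cost or when the directions span an invariant subspace of the covariance. The underlying orthogonal splitting also appears in Cui et al. (2014). Theorem 2 rests on the same geometry. Because our Gaussian is optimized rather than fixed, it needs a further step, showing that a local minimizer would force this particular coupling to be optimal.

## 3 Prerequisites

### 3.1 Cavity and Tilted Distributions

Fix a site $i\in\{1,\dots,N\}$. The cavity is $q^{\setminus i}=\mathcal N(\boldsymbol m,S)$ with $S$ positive definite, and $\widetilde q(\boldsymbol f)\propto q^{\setminus i}(\boldsymbol f)\,p(y_i|f_i)$. We assume only that $\widetilde q$ is a probability distribution with finite second moments. Without finite second moments, its distance to every Gaussian is infinite.

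Let $\boldsymbol e_i$ be the $i$th basis vector and $\boldsymbol v=S\boldsymbol e_i/S_{ii}$, so that $v_i=1$. Under the cavity, $\boldsymbol f-f_i\boldsymbol v$ is uncorrelated with $f_i$, hence independent of it. Tilting changes only the law of $f_i$. A draw from $\widetilde q$ therefore has the form

$$
\boldsymbol F=X\boldsymbol v+\boldsymbol Z,\qquad X\sim\widetilde q_i,\qquad \boldsymbol Z\sim\mathcal N(\boldsymbol b,C),\qquad Z_i=0, \tag{1}
$$

with $X$ and $\boldsymbol Z$ independent.

We call a Gaussian $\mathcal N$ **local** if it is the law of $X'\boldsymbol v+\boldsymbol Z$ for a scalar Gaussian $X'$ independent of $\boldsymbol Z$. This is precisely the condition $\mathcal N(\boldsymbol f_{\setminus i}|f_i)=q^{\setminus i}(\boldsymbol f_{\setminus i}|f_i)$.

Gaussians may be degenerate. Theorems 1 and 2 and their proofs are unchanged if one minimizes over nondegenerate Gaussians only.

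### 3.2 Wasserstein and Nested Distances

**Definition 1.** *For a symmetric positive definite matrix $M$, let $\|\boldsymbol f\|_M^2=\boldsymbol f^{\mathrm T}M\boldsymbol f$ and*

$$
\mathrm W_M^2(\xi,\nu)=\inf\mathbb E\|\boldsymbol F-\boldsymbol Y\|_M^2,
$$

*where the infimum is over couplings of $\boldsymbol F\sim\xi$ and $\boldsymbol Y\sim\nu$. The case $M=I$ is $\mathrm W_2$. The nested distance at site $i$ is given by*

$$
\mathrm D^2(\xi,\nu)=\inf\mathbb E\Big[(X-X')^2+\mathrm W_2^2\big(\xi(\boldsymbol f_{\setminus i}|f_i=X),\,\nu(\boldsymbol f_{\setminus i}|f_i=X')\big)\Big],
$$

*where the infimum is over couplings of the marginals $X\sim\xi_i$ and $X'\sim\nu_i$.*

All costs below are nonnegative quadratic polynomials, so these infima are attained (Villani, 2009, Theorem 4.1). The next result is used only in the negative part of Theorem 2.

**Proposition 1** (Brenier, 1991; Villani, 2003, Theorem 2.12). *Let $(\boldsymbol F,\boldsymbol Y)$ be an optimal coupling for $\mathrm W_M$ with finite second moments, and let $\boldsymbol Y$ have an everywhere positive density. Then $M\boldsymbol F=\nabla\varphi(\boldsymbol Y)$ almost surely for some convex $\varphi:\mathbb R^N\to\mathbb R$.*

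This is the usual statement for $M=I$, applied to $(M^{1/2}\boldsymbol F,M^{1/2}\boldsymbol Y)$.

## 4 The Univariate Update

Let $\Psi$ and $\Phi$ be the distribution functions of $X$ and of the standard Gaussian. Since $X$ has a density, $G=\Phi^{-1}(\Psi(X))$ is standard Gaussian, the function $h=\Psi^{-1}\circ\Phi$ is strictly increasing, and $X=h(G)$ almost surely. Define

$$
\mu^\star=\mathbb EX,\qquad \sigma^\star=\mathbb E[XG],\qquad X^\star=\mu^\star+\sigma^\star G,\qquad \delta^2=\mathbb E(X-X^\star)^2 .
$$

Note that $\sigma^\star=\mathbb E[(h(G)-h(0))G]>0$. The numbers $\mu^\star$ and $\sigma^\star=\int_0^1\Psi^{-1}(u)\Phi^{-1}(u)\,\mathrm du$ are the mean and standard deviation computed by QP.

**Lemma 1.** *For $\alpha,\beta\in\mathbb R$ and any Gaussian variable $U$ on the same probability space as $X$,*

$$
\mathbb E(\alpha X+\beta-U)^2\ge\alpha^2\delta^2,
$$

*with equality if and only if $U=\alpha X^\star+\beta$ almost surely.*

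*Proof.* The case $\alpha=0$ is immediate. Otherwise, replacing $U$ by $(U-\beta)/\alpha$ reduces the claim to $\alpha=1$, $\beta=0$. Write $U=\mu+\sigma G'$ with $\sigma\ge0$ and $G'$ standard Gaussian, taking $G'=G$ if $\sigma=0$. Expanding the squares gives

$$
\mathbb E(X-U)^2=\delta^2+(\mu-\mu^\star)^2+(\sigma-\sigma^\star)^2+2\sigma\,\mathbb E[X(G-G')]. \tag{2}
$$

The function $H(t)=\int_0^t h$ is strictly convex, so $h(G)(G-G')\ge H(G)-H(G')$, with equality only where $G=G'$. The variables $H(G)$ and $H(G')$ have the same law, and they are integrable because $|H(t)|\le|t|(|h(t)|+|h(0)|)$. Hence $\mathbb E[X(G-G')]\ge0$, with equality only if $G'=G$ almost surely. Since $\sigma^\star>0$, both assertions follow from (2). □

Replacing $X$ by $X^\star$ in (1) defines

$$
\boldsymbol Y^\star=X^\star\boldsymbol v+\boldsymbol Z,\qquad\text{so that}\qquad \boldsymbol F-\boldsymbol Y^\star=(X-X^\star)\boldsymbol v. \tag{3}
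$$

As $X^\star$ is a function of $X$, it is independent of $\boldsymbol Z$. The law $\mathcal N^\star$ of $\boldsymbol Y^\star$ is therefore a nondegenerate local Gaussian. It is the approximate posterior after the QP update, and its site function is univariate:

$$
t_i\ \propto\ \frac{\mathcal N^\star(\boldsymbol f)}{q^{\setminus i}(\boldsymbol f)}=\frac{\mathcal N(f_i|\mu^\star,\sigma^{\star2})}{q^{\setminus i}(f_i)}.
$$

## 5 Economic Parameterization

This section identifies the multivariate objectives that $\mathcal N^\star$ minimizes.

### 5.1 Review: The Objective in the Original Proof

Zhang et al. (2019) start from the identity $\mathrm W_2=\mathrm D$, and the rest of their proof minimizes $\mathrm D$. Step (b) of their Appx. C.2 assumes that, in a coupling of $\boldsymbol f$ and $\boldsymbol f'$, the law of $\boldsymbol f_{\setminus i}$ given $(f_i,f_i')$ is its law given $f_i$ alone, and likewise for $\boldsymbol f'$. General couplings do not satisfy this, so the step yields only $\mathrm W_2\le\mathrm D$.

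The inequality can be strict even for Gaussians. Let $\nu=\mathcal N(\boldsymbol 0,I_2)$, and let $\xi$ be its image under $A=\frac15\begin{pmatrix}4&3\\3&4\end{pmatrix}$. Then $\xi$ has unit variances and correlation $24/25$. Transport by $A$ bounds $\mathrm W_2$ from above, and the difference of conditional means bounds $\mathrm D$ from below:

$$
\mathrm W_2^2(\xi,\nu)\le\|A-I\|_{\mathrm F}^2=\tfrac45<\big(\tfrac{24}{25}\big)^2\le\mathrm D^2(\xi,\nu).
$$

### 5.2 Proof for the Nested Distance

**Theorem 1.** *The local Gaussian $\mathcal N^\star$ is the unique Gaussian minimizing $\mathrm D^2(\widetilde q,\mathcal N)$. The minimum is $\|\boldsymbol v\|^2\delta^2$.*

*Proof.* As in (1), any Gaussian $\mathcal N$ is the law of $X'\boldsymbol v'+\boldsymbol Z'$, where $X'\sim\mathcal N_i$ is independent of $\boldsymbol Z'\sim\mathcal N(\boldsymbol b',C')$, $v_i'=1$ and $Z_i'=0$. Couple $X$ and $X'$ so as to attain $\mathrm D$. Under any coupling, a quadratic cost is the squared distance between the means plus the cost between the centered variables. Applying this to the conditional laws gives

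$$
\mathrm D^2(\widetilde q,\mathcal N)=\sum_{j=1}^N\mathbb E\big(v_jX+b_j-(v_j'X'+b_j')\big)^2+\mathrm W_2^2\big(\mathcal N(\boldsymbol 0,C),\mathcal N(\boldsymbol 0,C')\big),
$$

where the term $j=i$ is $\mathbb E(X-X')^2$.

Each $v_j'X'+b_j'$ is Gaussian, so by Lemma 1 the $j$th term is at least $v_j^2\delta^2$. Thus $\mathrm D^2\ge\|\boldsymbol v\|^2\delta^2$, and $\mathcal N^\star$ attains this bound with $X'=X^\star$. Conversely, equality forces $C'=C$ and $X'\boldsymbol v'+\boldsymbol b'=X^\star\boldsymbol v+\boldsymbol b$ almost surely, so $\mathcal N=\mathcal N^\star$. □

This replaces the whole optimization in Sec. 5.2 and Appxs. C.3 and C.4 of Zhang et al. (2019), with the same minimizer and minimum.

### 5.3 Exact Condition for the Wasserstein Distance

If $\widetilde q_i$ is Gaussian, then $\widetilde q=\mathcal N^\star$ is its own projection. The next theorem covers all other cases.

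**Theorem 2.** *Suppose that $\widetilde q_i$ is not Gaussian, and minimize $\mathrm W_M(\widetilde q,\mathcal N)$ over Gaussians $\mathcal N$.*

*(a) If $M\boldsymbol v$ is a multiple of $\boldsymbol e_i$, then $\mathcal N^\star$ is the unique minimizer.*

*(b) Otherwise, no local Gaussian is a minimizer.*

*Proof.* Define the linear map $P\boldsymbol f=\boldsymbol f-f_i\boldsymbol v$. Then $P\boldsymbol F=\boldsymbol Z$.

**(a)** The $i$th coordinate of $P\boldsymbol f$ vanishes, so $(P\boldsymbol f)^{\mathrm T}M\boldsymbol v=0$. For any Gaussian vector $\boldsymbol Y$ coupled with $\boldsymbol F$, Pythagoras' theorem and Lemma 1 give

$$
\mathbb E\|\boldsymbol F-\boldsymbol Y\|_M^2=\|\boldsymbol v\|_M^2\,\mathbb E(X-Y_i)^2+\mathbb E\|\boldsymbol Z-P\boldsymbol Y\|_M^2\ \ge\ \|\boldsymbol v\|_M^2\delta^2 .
$$

Equality holds exactly when $Y_i=X^\star$ and $P\boldsymbol Y=\boldsymbol Z$, that is, when $\boldsymbol Y=\boldsymbol Y^\star$.

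**(b)** Suppose that a local $\mathcal N$ is a minimizer. Let $(\boldsymbol F,\boldsymbol Y)$ be an optimal coupling of $\widetilde q$ and $\mathcal N$, and put $\boldsymbol R=\boldsymbol F-\boldsymbol Y$.

*Step 1: the coupling (3) is optimal.* For every matrix $A$, the vector $(I+tA)\boldsymbol Y$ is Gaussian. Hence $\mathbb E\|\boldsymbol R-tA\boldsymbol Y\|_M^2$ has a local minimum at $t=0$, which gives $\mathbb E[\boldsymbol R^{\mathrm T}MA\boldsymbol Y]=0$. Taking $A=M^{-1}P^{\mathrm T}P$, we get $\mathbb E[(P\boldsymbol R)^{\mathrm T}P\boldsymbol Y]=0$, and therefore

$$
\mathbb E\|P\boldsymbol F\|^2=\mathbb E\|P\boldsymbol Y\|^2+\mathbb E\|P\boldsymbol R\|^2 .
$$

By locality, $P\boldsymbol Y$ and $P\boldsymbol F$ have the same law. So $P\boldsymbol R=\boldsymbol 0$ almost surely, that is, $\boldsymbol R=(X-Y_i)\boldsymbol v$. By Lemma 1,

$$
\mathrm W_M^2(\widetilde q,\mathcal N)\ \ge\ \|\boldsymbol v\|_M^2\delta^2=\mathbb E\|\boldsymbol F-\boldsymbol Y^\star\|_M^2\ \ge\ \mathrm W_M^2(\widetilde q,\mathcal N^\star). \tag{4}
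$$

Since $\mathcal N$ is a minimizer, equality holds throughout, and $(\boldsymbol F,\boldsymbol Y^\star)$ is an optimal coupling.

*Step 2: this forces $X$ to be Gaussian.* We have $X-X^\star=r(X^\star)$ for the locally bounded function $r(t)=h((t-\mu^\star)/\sigma^\star)-t$. Thus $\boldsymbol F=\boldsymbol Y^\star+r(Y_i^\star)\boldsymbol v$. Proposition 1 provides a convex, hence locally Lipschitz, function $\varphi$ with

$$
\nabla\varphi(\boldsymbol f)=M\boldsymbol f+r(f_i)\,M\boldsymbol v\qquad\text{for Lebesgue-almost every }\boldsymbol f.
$$

Choose $j\ne i$ with $(M\boldsymbol v)_j\ne0$. Distributional derivatives commute and $M$ is symmetric, so

$$
0=\partial_i\partial_j\varphi-\partial_j\partial_i\varphi=(M\boldsymbol v)_j\,r'(f_i)
$$

in the sense of distributions. Hence $r$ is almost everywhere constant, and $X=X^\star+r(X^\star)$ is Gaussian. This contradicts the hypothesis. □

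### 5.4 Failure of the Euclidean Statement

Taking $M=I$ in Theorem 2 settles the printed claim.

**Corollary 1.** *A local Gaussian minimizes $\mathrm W_2(\widetilde q,\cdot)$ over the Gaussians if and only if $\widetilde q_i$ is Gaussian or $S_{ji}=0$ for all $j\ne i$. In these cases the unique minimizer is $\mathcal N^\star$.*

The failure in the other cases is not due to the absence of a minimizer. By the triangle inequality, $(\boldsymbol c,A)\mapsto\mathrm W_2(\widetilde q,\mathcal N(\boldsymbol c,AA^{\mathrm T}))$ is continuous and coercive, so a nearest Gaussian exists.

A concrete counterexample is the first update of a two-point probit classifier:

$$
\widetilde q(f_1,f_2)=2\,\Phi(f_1)\,\mathcal N\!\left(\boldsymbol f\,\middle|\,\boldsymbol 0,\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}\right).
$$

Here $S_{21}\ne0$, and $\widetilde q_1$ is not Gaussian because $\log\Phi$ is not a polynomial.

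More generally, let $K$ be the prior covariance matrix. With univariate sites, $S^{-1}-K^{-1}$ is diagonal, so $\boldsymbol e_i$ is an eigenvector of $S$ if and only if it is an eigenvector of $K$. A squared exponential kernel has only positive entries, which rules this out for $N\ge2$. With that kernel and the probit likelihood, the printed claim therefore fails at every update. Appx. A confirms the failure without using Proposition 1.

## 6 Interpretation of QP

Let $\Sigma$ be the covariance of the current approximate posterior, so that $\Sigma^{-1}=K^{-1}+\mathrm{diag}(\tau_1,\dots,\tau_N)$ with site precisions $\tau_j$. Assume that the conditions of Sec. 3.1 hold at each site.

**Corollary 2.** *At every site, the QP update $\mathcal N^\star$ is the unique Gaussian minimizing $\mathrm W_{\Sigma^{-1}}(\widetilde q,\cdot)$. If $K$ has no zero entry and no tilted marginal is Gaussian, then the positive multiples of $\Sigma^{-1}$ are the only matrices $M$ with this property.*

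*Proof.* At site $i$ we have $\Sigma^{-1}=S^{-1}+\tau_i\boldsymbol e_i\boldsymbol e_i^{\mathrm T}$. Hence $\Sigma^{-1}\boldsymbol v=(1/S_{ii}+\tau_i)\boldsymbol e_i$, and Theorem 2(a) gives the first assertion.

The same identity shows that $\boldsymbol v$ is a nonzero multiple of $\Sigma\boldsymbol e_i$. If $M$ works at all sites, Theorem 2(b) therefore makes $\Lambda=M\Sigma$ diagonal. Since $M=\Lambda\Sigma^{-1}$ is symmetric, $\Lambda$ commutes with $\Sigma^{-1}$, hence with $K^{-1}$ and with $K$. Thus $(\Lambda_{jj}-\Lambda_{kk})K_{jk}=0$ for all $j,k$, and $\Lambda$ is a multiple of $I$. □

The norm changes as $\Sigma$ is updated, so Corollary 2 does not supply a fixed global objective. In particular, it does not restore the reading of QP as coordinate descent for the Euclidean distance (Zhang et al., 2019, Sec. 6.2), which relies on the printed claim.

## 7 Conclusions

For the nested distance, which the original proof minimizes, locality of QP follows by applying one scalar inequality to each coordinate. For the Euclidean Wasserstein distance named in the original statement, locality holds only in the two cases of Corollary 1. For the Mahalanobis norm of the approximate posterior it always holds, by Pythagoras' theorem. The univariate updates of QP, and hence its reported experiments, are unaffected.

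## A A Counterexample without Brenier's Theorem

Let the cavity be given by $f_1\sim\mathcal N(0,1)$ and $f_2|f_1\sim\mathcal N(af_1,a^2)$ with $a>0$, and tilt it by $\Phi(f_1)$. Then

$$
\boldsymbol F=\big(X,\ a(X+B)\big),
$$

where $X$ is non-Gaussian with a law that does not depend on $a$, and $B$ is an independent standard Gaussian. If the locality claim held, then by (4) the minimum of $\mathrm W_2^2(\widetilde q,\cdot)$ would be $(1+a^2)\delta^2$. This is also the value derived by Zhang et al. (2019).

Apply Sec. 4 to $V=X+B$, and let $V^\star$ and $\delta_V^2$ be the resulting Gaussian variable and squared error. The Gaussian variable $X^\star+B$ approximates $V$ with squared error $\delta^2$. By Lemma 1, $\delta_V\le\delta$, with equality only if $X^\star+B=V^\star$.

In the equality case, $X-X^\star=V-V^\star$ is both a function of $X$ and a function of $V$. Given any value of $X$, the density of $V$ is everywhere positive, so Fubini's theorem makes $X-X^\star$ almost surely constant. This is impossible because $X$ is not Gaussian. Hence $\delta_V<\delta$.

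The Gaussian vector $(\mathbb EX,\ aV^\star)$ therefore has transport cost

$$
\operatorname{Var}X+a^2\delta_V^2<(1+a^2)\delta^2
$$

for all sufficiently large $a$, contradicting the claim. Adding a small independent Gaussian noise to its first coordinate makes it nondegenerate and preserves the strict inequality.
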